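\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\tct}[1]{\varSigma(#1)}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\payoff}[1]{\textup{\texttt{payoff}}(#1)}
\newcommand{\procBalance}{\textup{\texttt{Balance}}}
\newcommand{\procClear}{\textup{\texttt{Clear}}}
\newcommand{\procStart}{\par\medskip\hrule\vspace*{3pt}\noindent}
\newcommand{\procEnd}{\vspace*{3pt}\hrule\medskip}

\begin{document}

\title{\textbf{Shared Processor Scheduling of Multiprocessor Jobs\\ with Unknown Processing Times}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
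In shared processor scheduling a weighted job runs on its own processor and may at the same time buy capacity on any number of $m$ shared processors, each of which has its own cost. All jobs are available at time zero, and the objective is to maximize the total weighted overlap. We ask what fraction of the optimum a deterministic algorithm can guarantee if it learns the processing time of a job only when the job completes. The shared processors may be time-shared. For equal costs we prove that the answer is exactly $(3m+2)/(4m+2)$. This is $5/6$ for one shared processor and more than $3/4$ for every $m$. For arbitrary costs we prove that the answer is at least $(m+1)/(2m+1)$, and that it equals
$\frac12+\frac{2\sqrt2-1}{3\sqrt m}+O\bigl(\frac{\log m}{m}\bigr)$ as $m\to\infty$.
Thus differences in costs asymptotically double the loss caused by unknown processing times. Both guarantees exceed the ratio $1/2+1/(4(m+1))$ of the approximation algorithm of Dereniowski and Kubiak, which is given the processing times in advance.
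\end{abstract}

\section{Introduction}

A company that works on a divisible order in its own plant can finish sooner by passing a part of the order to subcontractors. The plant is a \emph{private} processor. The subcontractors are \emph{shared} processors, because other companies compete for them. A unit of work done on a shared processor while the private one is running, that is a unit of \emph{overlap}, advances the completion of the order by one unit of time. It brings a reward equal to the weight of the order, and it incurs the cost of the shared processor. Dereniowski and Kubiak~\cite{DK18} introduced the problem of maximizing the resulting total weighted overlap for \emph{multiprocessor} jobs, which may occupy several shared processors at once.

The algorithms proposed for this problem start from the processing times of the jobs. Rewards and costs are fixed by contracts, but the amount of work in a repair, a search or a computation often becomes known only when the work is over. We therefore ask: \emph{how much of the optimal total weighted overlap can be secured without knowing the processing times?}

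Some loss is unavoidable. Take one free shared processor and two jobs of unit weight with sizes $6$ and $12$. If the processor helps the short job first, then the jobs complete at $3$ and $7.5$, and the total overlap is $7.5$. If it helps the long job first, then both complete at $6$, and the total overlap is $6$. A scheduler that cannot tell the jobs apart may divide the processor equally until one of them completes. The jobs then complete at $4$ and $7$, and the total overlap is $7$. With different weights, the scheduler must also decide how much capacity to divert from heavy jobs to light ones, which could otherwise finish without help. With different costs, it must decide in addition whether to pay for expensive processors now or to keep the work for cheap ones.

We determine the best guarantee of a deterministic scheduler exactly when the costs are equal, and up to $O((\log m)/m)$ when they are arbitrary. For many shared processors, the worst-case loss is a quarter of the optimum in the former case and a half in the latter.

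\subsection{Related Work and Applications}

The model comes from subcontracting in supply chains. For one shared processor and equal weights, Vairaktarakis and Aydinliyim~\cite{VA07} show that it is optimal to serve the jobs from the shortest to the longest. Hezarkhani and Kubiak~\cite{HK15} extend this to preemptive schedules, and they give a mechanism under which agents report their processing times truthfully. Each agent there knows the size of its own job, whereas here nobody does. Dereniowski and Kubiak~\cite{DK16} prove strong NP-hardness when the jobs are weighted and each may use only one of many shared processors. In~\cite{DK17} they give a $1/2$-approximation for one shared processor. In~\cite{DK18} they give a $\bigl(\frac12+\frac1{4(m+1)}\bigr)$-approximation for multiprocessor jobs. They also prove that some optimal schedule is \emph{synchronized}: the jobs that use shared processors do so one after another, on non-increasing numbers of the cheapest processors, and each leaves them at the moment it completes on its private processor. We know of no earlier competitive analysis of these problems with unknown processing times.

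Scheduling without processing times is called \emph{non-clairvoyant}. Motwani, Phillips and Torng~\cite{MPT94} show that Round Robin is $2$-competitive for the total completion time and that this is best possible. We use their device of an adversary that watches the algorithm for a while and then fixes the job sizes according to the work done. Im, Kulkarni and Munagala~\cite{IKM18} analyze the Proportional Fairness rule for the total weighted completion time under packing constraints. Our algorithm for equal costs is an instance of this rule.

The work closest to ours in method is by J\"ager, Lindermayr and Megow~\cite{JLM25} and by J\"ager, Lindermayr and Zondervan~\cite{JLZ26}. The former use superadditivity of the optimum to reduce the analysis of Proportional Fairness to instances whose jobs complete simultaneously. The latter prove, for a class of constraints that includes polymatroids, that the optimal total weighted completion time is concave in the processing times, and they deduce the optimal ratio $2$. Their proof constructs job prices backwards along a completion order. Our Section~\ref{sec:dual} and Lemma~\ref{lem:safe} are the counterparts of these arguments for the total weighted overlap. For zero costs the overlap equals $\sum_jw_jp_j-\sum_jw_jC_j$, and the convexity of its optimum can also be derived from~\cite{JLZ26}. However, a ratio of $2$ for $\sum_jw_jC_j$ guarantees nothing for this difference, and for unequal costs the overlap is not determined by the completion times at all. Our main contribution is the matching bounds of Sections~\ref{sec:equal} and~\ref{sec:arbitrary}, together with the algorithm for unequal costs.

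\subsection{Problem Formulation}

An instance has a set $\jobs$ of $n$ jobs, where job $j$ has processing time $p_j\geq0$ and weight $w_j$, and it has shared processors $\cM_1,\ldots,\cM_m$ with costs $c_1\leq\cdots\leq c_m$. Our guarantees do not depend on the signs of weights and costs, and our hard instances have non-negative data.

An \emph{allocation} for a set $K\subseteq\jobs$ consists of numbers $r_{ij}\geq0$, $i\in\{1,\ldots,m\}$, $j\in K$, such that $\sum_{j}r_{ij}\leq1$ for each $i$. Here $r_{ij}$ is the share of $\cM_i$ given to $j$. We call $r_j=\sum_ir_{ij}$ the \emph{rate} of $j$, and we put
\[\payoff{r}=\sum_{i=1}^m\sum_{j\in K}r_{ij}(w_j-c_i).\]
A \emph{schedule} $\cS$ specifies a completion time $C_j\geq0$ for each job and, for each $t\geq0$, an allocation $r(t)$ for the set $K(t)=\{j:C_j>t\}$ of unfinished jobs. The function $r(t)$ is measurable. Job $j$ runs on its private processor throughout $(0,C_j)$, so we require
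\begin{equation}\label{eq:work}
\int_0^{C_j}\bigl(1+r_j(t)\bigr)\,dt=p_j.
\end{equation}
The \emph{total weighted overlap} of $\cS$ is $\tct{\cS}=\int_0^\infty\payoff{r(t)}\,dt$, and $\opt$ is its supremum over all schedules.

We call a schedule \emph{proper} if each $r_{ij}(t)$ is a $0$--$1$ step function with finitely many steps. These are the feasible schedules of~\cite{DK18}. Fractional shares are the usual idealization of time-sharing. They do not change $\opt$ (Theorem~\ref{thm:dual}), and our algorithms can avoid them at an arbitrarily small loss when all $p_j\geq1$ (Observation~\ref{obs:proper}).

An \emph{algorithm} in this paper is deterministic and non-clairvoyant. It chooses $r(t)$ knowing only the weights, the costs, and the completion times of the jobs that have completed by time $t$. It is \emph{$\rho$-competitive} on a class of instances if its schedule satisfies $\tct{\cS}\geq\rho\cdot\opt$ for each of them. Let $\rho^*(m)$ be the supremum of all $\rho$ for which some algorithm is $\rho$-competitive on the instances with $m$ shared processors. Define $\rho^=(m)$ in the same way for the instances with $c_1=\cdots=c_m$.

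We write $x^+=\max\{x,0\}$. The costs enter our arguments through the function
\[\phi(\lambda)=\sum_{i=1}^m(\lambda-c_i)^+=\max_{0\leq k\leq m}\sum_{i=1}^k(\lambda-c_i),\]
which is the profit per unit of time of the shared processors when capacity sells at price $\lambda$. Writing $w_j-c_i=(\lambda-c_i)+(w_j-\lambda)$, we get for every allocation $r$ and every real $\lambda$
\begin{equation}\label{eq:price}
\payoff{r}\leq\phi(\lambda)+\sum_{j\in K}r_j(w_j-\lambda).
\end{equation}
Equality holds if the processors with $c_i<\lambda$ are fully used and those with $c_i>\lambda$ are idle.

\subsection{Outline}

Our main results are the following two theorems.

\begin{theorem}\label{thm:equal}
For each $m\geq1$, the best competitive ratio of a deterministic non-clairvoyant algorithm on $m$ shared processors with equal costs is
\[\rho^=(m)=\frac{3m+2}{4m+2}.\]
\end{theorem}

\begin{theorem}\label{thm:arbitrary}
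The best competitive ratio of a deterministic non-clairvoyant algorithm on $m$ shared processors with arbitrary costs satisfies $\rho^*(m)\geq\frac{m+1}{2m+1}$ for each $m\geq1$, and
\[\rho^*(m)=\frac12+\frac{2\sqrt2-1}{3\sqrt m}+O\left(\frac{\log m}{m}\right)\qquad\text{as }m\to\infty.\]
\end{theorem}

The algorithms are explicit. The upper bounds hold regardless of running time, and the one in Theorem~\ref{thm:arbitrary} needs only two different costs.

Section~\ref{sec:dual} expresses $\opt$ as a maximum of linear functions of the processing times. Section~\ref{sec:stationary} turns this formula into one criterion for algorithms and one for the adversary, neither of which involves time. Section~\ref{sec:equal} proves Theorem~\ref{thm:equal}, and it also finds the best ratio when the weights are equal as well. Section~\ref{sec:arbitrary} proves Theorem~\ref{thm:arbitrary}.

\section{A Dual Formulation}\label{sec:dual}

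Consider a permutation $A$ of the jobs, and number them so that $A=(1,\ldots,n)$. For a non-negative vector $\gamma=(\gamma_1,\ldots,\gamma_n)$ put $U_j=\gamma_j+\cdots+\gamma_n$ and $U_{n+1}=0$. We say that $\gamma$ is \emph{$A$-admissible} if
\begin{equation}\label{eq:admissible}
U_j\leq\phi(w_j-\gamma_j)\qquad\text{for each $j$ with }\gamma_j>0,
\end{equation}
and that it is \emph{admissible} if it is $A$-admissible for some $A$. This notion does not depend on the processing times. Informally, $\gamma_j$ is the value of one more unit of job $j$, and $U_j$ is the value of one unit of time when the jobs $j,\ldots,n$ are unfinished. For one shared processor, a related duality between weights and processing times appears in~\cite{DK16}.

We define a vector $\gamma^A$ backwards. For $j=n,\ldots,1$, let $\gamma_j$ be the smallest non-negative number such that $\phi(w_j-\gamma_j)\leq\gamma_j+U_{j+1}$, that is,
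\[\gamma_j=\max_{1\leq k\leq m}\frac{\bigl(\sum_{i=1}^k(w_j-c_i)-U_{j+1}\bigr)^+}{k+1}.\]
By continuity of $\phi$, the vector $\gamma^A$ satisfies
\begin{equation}\label{eq:greedy}
\phi(w_j-\gamma_j)\leq U_j\quad\text{for each $j$, with equality if }\gamma_j>0.
\end{equation}
In particular it is $A$-admissible.

\begin{lemma}\label{lem:upper}
If $C_1\leq\cdots\leq C_n$ in a schedule $\cS$, then $\tct{\cS}\leq\sum_j\gamma^A_jp_j$ for $A=(1,\ldots,n)$.
\end{lemma}
\begin{proof}
Let $\gamma=\gamma^A$. At any time $t<C_n$ we have $K(t)=\{l,\ldots,n\}$ for some $l$. Put $\lambda=\max_{j\geq l}(w_j-\gamma_j)$. Then $\phi(\lambda)\leq U_l$ by~\eqref{eq:greedy}, and $w_j-\lambda\leq\gamma_j$ for each $j\geq l$. Thus~\eqref{eq:price} gives
$\payoff{r(t)}\leq\sum_{j\in K(t)}\gamma_j(1+r_j(t))$.
We integrate over $t$ and use~\eqref{eq:work}.
\end{proof}

\begin{lemma}\label{lem:lower}
For each admissible $\gamma$ there is a proper schedule $\cS$ with $\tct{\cS}\geq\sum_j\gamma_jp_j$.
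\end{lemma}
\begin{proof}
Let $\gamma$ be $A$-admissible for $A=(1,\ldots,n)$, and let $t_0=0$. For $j=1,\ldots,n$ put $k_j=\delta_j=0$ if $\gamma_j=0$, and otherwise put
\[k_j=|\{i:c_i<w_j-\gamma_j\}|,\qquad\delta_j=\frac{(p_j-t_{j-1})^+}{k_j+1}.\]
In both cases let $t_j=t_{j-1}+\delta_j$. A job with $\delta_j=0$ uses only its private processor. A job with $\delta_j>0$ also uses $\cM_1,\ldots,\cM_{k_j}$ in $(t_{j-1},t_j)$, and it completes at $t_j$ because $t_j+k_j\delta_j=p_j$. This defines a proper schedule $\cS$. If $\gamma_j>0$, then $t_j+k_j\delta_j\geq p_j$ whether or not $\delta_j$ is positive, and by~\eqref{eq:admissible}
\[\sum_{i=1}^{k_j}(w_j-c_i)=k_j\gamma_j+\phi(w_j-\gamma_j)\geq k_j\gamma_j+U_j.\]
Since $\sum_j\delta_jU_j=\sum_j\gamma_jt_j$, we obtain
\[\tct{\cS}\geq\sum_j\delta_j(k_j\gamma_j+U_j)=\sum_j\gamma_j(k_j\delta_j+t_j)\geq\sum_j\gamma_jp_j.\qedhere\]
\end{proof}

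The two lemmas together give the following.
\begin{theorem}\label{thm:dual}
For each instance, $\opt$ is attained by a proper schedule and
\[\opt=\max_{\gamma\textup{ admissible}}\ \sum_j\gamma_jp_j=\max_A\sum_j\gamma_j^Ap_j.\]
\end{theorem}

We note two by-products. For $\gamma=\gamma^A$, the equality in~\eqref{eq:greedy} shows that $w_j-\gamma_j$, and hence $k_j$, is non-increasing along the jobs with $\gamma_j>0$. The schedule of Lemma~\ref{lem:lower} is then synchronized, which gives a short proof of the synchronization theorem of~\cite{DK18}. Moreover, this schedule is found with $O(nm)$ arithmetic operations, and it is at least as good as every schedule with completion order $A$. It can therefore replace the linear program in the algorithm of~\cite{DK18} for antithetical instances, in which shorter jobs are at least as heavy as longer ones.

\section{Stationary Algorithms and the Adversary}\label{sec:stationary}

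An algorithm is \emph{stationary} if it fixes an allocation $r^K$ for each non-empty $K\subseteq\jobs$ and uses it whenever $K$ is the set of unfinished jobs. For $\rho>0$, we call an allocation $r$ for $K$ \emph{$\rho$-safe} if
\begin{equation}\label{eq:safe}
\payoff{r}\geq\rho\sum_{j\in K}\gamma_j(1+r_j)
\end{equation}
for each vector $\gamma$ that is admissible for the job set $K$. By Theorem~\ref{thm:dual}, this says that $\payoff{r}$ is at least $\rho$ times the optimum for the job set $K$ with processing times $1+r_j$.

\begin{lemma}\label{lem:safe}
A stationary algorithm whose allocations are all $\rho$-safe is $\rho$-competitive.
\end{lemma}
\begin{proof}
Take an admissible $\gamma$ with $\opt=\sum_j\gamma_jp_j$. Deleting jobs does not increase any of the remaining sums $U_j$, so the restriction of $\gamma$ to $K(t)$ is admissible for $K(t)$. Hence~\eqref{eq:safe} holds at each time. Integration and~\eqref{eq:work} give $\tct{\cS}\geq\rho\sum_j\gamma_jp_j$.
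\end{proof}

All allocations that we construct have $r_{ij}=0$ whenever $w_j<c_i$. For such allocations time-sharing can be removed.

\begin{observation}\label{obs:proper}
Suppose that each $r^K$ is $\rho$-safe and has $r^K_{ij}=0$ whenever $w_j<c_i$. Then for each $\varepsilon>0$ there is an algorithm that produces proper schedules and is $(1-\varepsilon)\rho$-competitive on instances with all $p_j\geq1$.
\end{observation}
\begin{proof}
Divide time into slots of length $\tau=\varepsilon/(n(m+1))$. In a slot that starts with the unfinished set $K$, processor $\cM_i$ reserves consecutive intervals of lengths $\tau r^K_{ij}$ for the jobs $j\in K$, and it idles in place of a job that has completed. Let $\gamma$ be as in the previous proof. By~\eqref{eq:safe}, a slot without completions earns at least $\rho\sum_j\gamma_jx_j$, where $x_j$ is the amount of $j$ done in the slot on all processors. The other slots earn non-negative amounts. There are at most $n$ of them, so together they contain at most $n(m+1)\tau\leq\varepsilon p_j$ of each job $j$. Summing over the slots proves the claim.
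\end{proof}

The next lemma provides all our upper bounds. Its instances have all $p_j\geq1$, so the values $\rho^=(m)$ and the estimates of $\rho^*(m)$ apply also to proper schedules of such jobs.

\begin{lemma}\label{lem:adversary}
Fix the weights and the costs, and let $\bar\gamma\neq0$ be a convex combination of admissible vectors. Suppose that for some $\lambda$ and some $\rho>0$,
\begin{equation}\label{eq:adversary}
\phi(\lambda)\leq\rho\sum_j\bar\gamma_j\qquad\text{and}\qquad w_j-\lambda\leq\rho\bar\gamma_j\quad\text{for each }j.
\end{equation}
Then for each algorithm there are processing times $p_j\geq1$ for which $\opt>0$ and the schedule of the algorithm satisfies $\tct{\cS}\leq\rho\cdot\opt$.
\end{lemma}
\begin{proof}
Let $r(t)$ be the allocation that the algorithm uses at time $t$ if no job has completed yet. Put $x_j=\int_0^1r_j(t)\,dt$ and $p_j=1+x_j$. With these processing times no job completes before time $1$, and all jobs complete at time $1$. By~\eqref{eq:price}, \eqref{eq:adversary} and Theorem~\ref{thm:dual},
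\[\tct{\cS}\leq\phi(\lambda)+\sum_jx_j(w_j-\lambda)\leq\rho\sum_j\bar\gamma_jp_j\leq\rho\cdot\opt.\]
The last inequality also shows that $\opt>0$.
\end{proof}

\section{Equal Costs}\label{sec:equal}

In this section all shared processors have cost $c$, and
\begin{equation}\label{eq:constants}
\rho=\frac{3m+2}{4m+2},\qquad\zeta=\frac{m}{3m+2},\qquad\text{so that }\rho(1+\zeta)=1.
\end{equation}
The algorithm sets the price at which the total surplus of the jobs equals the profit of the processors. It then divides the capacity in proportion to the surpluses.

\procStart
\textbf{Procedure} $\procBalance(K)$\\
\textbf{Input:} A non-empty set $K$ of unfinished jobs.\\
\textbf{Output:} An allocation for $K$.
\begin{enumerate}[label={\normalfont(B\arabic*)},nosep]
\item If $w_j\leq c$ for each $j\in K$, then return the zero allocation.
\item Find the unique $\lambda>c$ such that $\sum_{j\in K}(w_j-\lambda)^+=m(\lambda-c)$.
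\item Put $r_j=(w_j-\lambda)^+/(\lambda-c)$, and return $r_{ij}=r_j/m$.
\end{enumerate}
\procEnd

The rates in Step (B3) add up to $m$. Subject to this total they maximize $\sum_j(w_j-c)^+\log(1+r_j)$, so they are the rates of Proportional Fairness. The analysis rests on the function
\[\psi(z)=(m+1)|z|+(2m+1-\rho m)z-\rho m.\]

\begin{lemma}\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}[label={\normalfont(\roman*)},nosep]
\item If $u\leq v$, $\delta=v-u$ and $x=v+m\delta$, then $x^2-\rho m\delta(1+x)\geq\int_u^v\psi(z)\,dz$.
\item For each $v\geq-1$ we have $\int_{-1}^v\psi(z)\,dz\geq-m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=(u+v)/2$, so that $x=y+(m+\frac12)\delta$. Since $(m+\frac12)^2-\rho m(m+\frac12)=(m+1)^2/4$, we have
\[x^2-\rho m\delta(1+x)=y^2+\frac{(m+1)^2\delta^2}{4}+(2m+1-\rho m)y\delta-\rho m\delta.\]
As $\int_u^vz\,dz=y\delta$, part (i) reduces to
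\[y^2+\frac{(m+1)^2\delta^2}{4}\geq(m+1)\int_u^v|z|\,dz.\]
If $0\notin(u,v)$, then the integral equals $|y|\delta$, and this is the inequality of arithmetic and geometric means. Otherwise $y^2\leq\delta^2/4$ and the integral equals $y^2+\delta^2/4$. The left side then exceeds the right side by $m\bigl((m+1)\delta^2/4-y^2\bigr)\geq0$.

For (ii), observe that $\psi(z)=(1-\rho)mz-\rho m<0$ for $z\leq0$, and $\psi(z)=\rho\bigl((3m+2)z-m\bigr)$ for $z\geq0$. Thus the integral is smallest for $v=\zeta$, where by~\eqref{eq:constants} it equals
\[-\frac{(1+\rho)m}{2}-\frac{\rho m\zeta}{2}=-m.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:balance}
The allocation returned by Procedure $\procBalance$ is $\rho$-safe.
\end{lemma}
\begin{proof}
In the case of Step (B1) the only admissible vector is zero. Otherwise, subtract $c$ from all weights and costs and divide them by $\lambda-c$. This changes neither the rates nor the claim, so we may assume $c=0$ and $\lambda=1$. Then $r_j=(w_j-1)^+$ and
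\[\payoff{r}=\sum_jw_jr_j=m+\sum_jr_j^2.\]
We need to bound the optimum for the job set $K$ with processing times $1+r_j$. Raising weights does not decrease the optimum, so we raise each weight to $1+r_j$. By Theorem~\ref{thm:dual}, the new optimum is $V=\sum_j\gamma_j(1+r_j)$, where $\gamma=\gamma^A$ is computed for the raised weights and some permutation $A=(1,\ldots,|K|)$.

Put $z_j=U_j/m-1$, so that $\gamma_j=m(z_j-z_{j+1})$. If $\gamma_j>0$, then~\eqref{eq:greedy} gives $U_j=m(1+r_j-\gamma_j)$, that is $r_j=z_j+m(z_j-z_{j+1})$. Lemma~\ref{lem:psi}(i) now yields
\[r_j^2-\rho\gamma_j(1+r_j)\geq\int_{z_{j+1}}^{z_j}\psi(z)\,dz.\]
This also holds if $\gamma_j=0$, since the right side is then zero. We sum over $j$, note that $z_{|K|+1}=-1$, and apply Lemma~\ref{lem:psi}(ii). The result is $\sum_jr_j^2-\rho V\geq-m$, that is $\payoff{r}\geq\rho V$.
\end{proof}

\begin{lemma}\label{lem:equal-hard}
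It holds that $\rho^=(m)\leq\rho$.
\end{lemma}
\begin{proof}
Let $c=0$, so that $\phi(x)=mx^+$. Let $q=m/(m+2)$, and note that $2\sum_{i=1}^sq^i=m(1-q^s)$. Fix $\ell\geq1$. For each $s\in\{1,\ldots,\ell\}$ take two jobs $s$ and $s'$, both of weight $1+q^s$. Put
\[\gamma_s=2q^s,\qquad\gamma_{s'}=2\zeta q^s,\qquad A=(1',2',\ldots,\ell',\ell,\ldots,2,1).\]
For job $s$ we have $U_s=m(1-q^s)=\phi(w_s-\gamma_s)$. For job $s'$ we use $\zeta(m+2)=m(1-2\zeta)$ to get
\[U_{s'}\leq m+\frac{2\zeta q^s}{1-q}=m+\zeta(m+2)q^s=m\bigl(1+(1-2\zeta)q^s\bigr)=\phi(w_{s'}-\gamma_{s'}).\]
Hence $\gamma$ is admissible. So is the vector obtained by exchanging $s$ with $s'$ for all $s$. The average $\bar\gamma$ of the two vectors has $\bar\gamma_s=\bar\gamma_{s'}=(1+\zeta)q^s=q^s/\rho$, and its entries add up to $m(1-q^\ell)/\rho$. Thus~\eqref{eq:adversary} holds with $\lambda=1$ and with $\rho/(1-q^\ell)$ in place of $\rho$. We apply Lemma~\ref{lem:adversary} and let $\ell\to\infty$.
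\end{proof}

Theorem~\ref{thm:equal} follows from Lemmas~\ref{lem:safe}, \ref{lem:balance} and~\ref{lem:equal-hard}. The same tools settle the case of equal weights, which for $m=1$ is the problem of~\cite{VA07,HK15}.

\begin{corollary}\label{cor:unweighted}
On instances with $m$ shared processors, equal costs and equal weights, the best competitive ratio is
\[\inf_{n\geq1}\ \frac{n}{(n+m)\bigl(1-(\frac{m}{m+1})^n\bigr)},\]
and Procedure $\procBalance$ attains it. For $m=1$ it equals $64/75$.
\end{corollary}
\begin{proof}
Apart from the trivial case $\opt=0$, we may assume that the costs are $0$ and the weights are $1$. Let $\rho_n$ be the expression under the infimum. For $n$ jobs, each $\gamma^A$ satisfies $m-U_j=\frac{m}{m+1}(m-U_{j+1})$, so its entries add up to $U=m\bigl(1-(\frac m{m+1})^n\bigr)$. The procedure gives each job the rate $m/n$, and its payoff is $m=\rho_n(1+m/n)U$. Its allocation is therefore $\rho_n$-safe. Conversely, the average of $\gamma^A$ over all $A$ has all entries $U/n$, and it satisfies~\eqref{eq:adversary} with $\rho_n$ and $\lambda=n/(n+m)$. For $m=1$ the first five values of $\rho_n$ are $1,\frac89,\frac67,\frac{64}{75},\frac{80}{93}$, and the later ones exceed $\frac67$.
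\end{proof}

\section{Arbitrary Costs}\label{sec:arbitrary}

We start with an informal explanation of why different costs are harder. Suppose that one processor is free, the others cost $1$, and there are $n$ unit jobs of weight $1+1/n$, where $1\ll n\ll m$. A few jobs suffice to keep the free processor busy almost until time $1$, which earns about $1$. The remaining jobs can be done almost at once on the expensive processors, which earns about $1$ again. An algorithm that does not know the sizes cannot collect both amounts, because the jobs that it keeps for the free processor may be just about to complete.

\subsection{Clearing Prices}

Our algorithm has a parameter $F\colon[0,1]\to[0,\infty)$, called the \emph{demand function}. It is continuous and non-decreasing, and $F(0)=0$. A job whose surplus is a fraction $a$ of the profit of the processors demands the rate $F(a)$. We start from a price defined as in Procedure $\procBalance$. If the demand exceeds the supply, then we raise the price. If it falls short, then we speed up all jobs with positive surplus by a common factor.

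\procStart
\textbf{Procedure} $\procClear_F(K)$\\
\textbf{Input:} A non-empty set $K$ of unfinished jobs.\\
\textbf{Output:} An allocation for $K$.
\begin{enumerate}[label={\normalfont(C\arabic*)},nosep]
\item If $w_j\leq c_1$ for each $j\in K$, then return the zero allocation.
\item Find $\lambda_0>c_1$ such that $\sum_{j\in K}(w_j-\lambda_0)^+=\phi(\lambda_0)$. For $x\geq\lambda_0$ let $a_j(x)=(w_j-x)^+/\phi(x)$ and $D(x)=\sum_{j\in K}F(a_j(x))$.
\item Take the smallest $\lambda\geq\lambda_0$ such that $D(\lambda)\leq|\{i:c_i\leq\lambda\}|$. Put $a_j=a_j(\lambda)$.
\item Put $r_j=\mu(1+F(a_j))-1$ if $a_j>0$, and $r_j=0$ otherwise, where $\mu\geq1$ is the smallest number for which $\sum_jr_j\geq|\{i:c_i<\lambda\}|$.
\item Return an allocation with these rates that fills the processors in the order $\cM_1,\ldots,\cM_m$.
\end{enumerate}
\procEnd

In the case of Step (C1) the only admissible vector is zero, so the allocation is $\rho$-safe for every $\rho$. We exclude this case from now on.

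\begin{lemma}\label{lem:clear}
Procedure $\procClear_F$ is well defined, and $\sum_ja_j\leq1$. Its allocation is $\rho$-safe if each $\gamma$ admissible for $K$ satisfies
\begin{equation}\label{eq:clear}
\rho\sum_j\gamma_j\bigl(1+F(a_j)\bigr)\leq\phi(\lambda)\Bigl(1+\sum_ja_jF(a_j)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
The function $\sum_j(w_j-x)^+-\phi(x)$ is continuous and strictly decreasing for $x\geq c_1$. It is positive at $c_1$ and negative at $\max_jw_j$. Thus $\lambda_0$ exists, and $\sum_ja_j(x)\leq1$ for $x\geq\lambda_0$, with equality at $\lambda_0$. The function $D$ is continuous and eventually zero, and $|\{i:c_i\leq x\}|$ is right-continuous in $x$. Hence $\lambda$ exists.

For $\mu=1$ the rates add up to $D(\lambda)$. If $\lambda>\lambda_0$, then $D(x)>|\{i:c_i<\lambda\}|$ for all $x$ slightly smaller than $\lambda$, so Step (C4) selects $\mu=1$. If $\lambda=\lambda_0$, then $\sum_ja_j=1$, so some $a_j$ is positive and $\mu$ exists. In both cases
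\[|\{i:c_i<\lambda\}|\leq\sum_jr_j\leq|\{i:c_i\leq\lambda\}|.\]
Therefore Step (C5) can be carried out, and~\eqref{eq:price} holds with equality. Since $\mu=1$ or $\sum_ja_j=1$, we obtain
\[\payoff{r}=\phi(\lambda)\Bigl(1+\sum_ja_jr_j\Bigr)=\mu\,\phi(\lambda)\Bigl(1+\sum_ja_jF(a_j)\Bigr).\]
Finally $1+r_j\leq\mu(1+F(a_j))$ for each $j$, so~\eqref{eq:clear} implies~\eqref{eq:safe}.
\end{proof}

Dividing all weights and costs by the same positive number divides $\lambda$, $\phi(\lambda)$ and the admissible vectors by this number, and it leaves the $a_j$ unchanged. In verifying~\eqref{eq:clear} we may therefore assume $\phi(\lambda)=1$. Fix a vector $\gamma$ that is $A$-admissible for $A=(1,\ldots,|K|)$. Until the end of Section~\ref{sec:demand} we use the notation
\[z_j=U_j-1,\qquad Z=z_1^+,\qquad P=\{j:\gamma_j>0,\ z_j\leq0\},\qquad Q=\{j:\gamma_j>0,\ z_j>0\}.\]
Note that $\sum_j\gamma_j\leq1+Z$, and that the intervals $(z_j-\gamma_j,z_j]$, $j\in Q$, cover $(0,Z]$.

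\begin{lemma}\label{lem:PQ}
The following inequalities hold.
\begin{enumerate}[label={\normalfont(\roman*)},nosep]
\item $\gamma_j+z_j/m\leq a_j$ for each $j\in Q$.
\item $1-Z\geq\sum_{j\in P}a_j+\sum_{j\in Q}z_j/m$. In particular $Z\leq1$.
\item $\sum_{j\in B}(\gamma_j-a_j)\leq1-2^{-|B|}$ for each $B\subseteq P$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\in P\cup Q$, admissibility and $w_j\leq\lambda+a_j$ give $0<U_j\leq\phi(\lambda+a_j-\gamma_j)$. The slopes of $\phi$ lie between $1$ and $m$ wherever $\phi$ is positive, and $\phi(\lambda)=1$. Hence
\begin{equation}\label{eq:slopes}
z_j\leq m(a_j-\gamma_j)\ \text{ if }a_j\geq\gamma_j,\qquad\qquad z_j\leq a_j-\gamma_j\ \text{ if }a_j<\gamma_j.
\end{equation}
For $j\in Q$ only the first case is possible, which proves (i). Then
\[Z\leq\sum_{j\in Q}\gamma_j\leq\sum_{j\in Q}(a_j-z_j/m),\]
and (ii) follows from $\sum_ja_j\leq1$.

For $j\in P$ we have $z_j\leq a_j-\gamma_j$ in both cases of~\eqref{eq:slopes}, because $z_j\leq0$. We prove (iii) by induction on $|B|$, the empty set being trivial. Write $\gamma(B)$ and $a(B)$ for the sums over $B$. Let $j$ be the first job of $B$ in $A$, and let $B'=B\setminus\{j\}$. Then $\gamma(B)\leq U_j\leq1+a_j-\gamma_j$. Adding $\gamma(B)=\gamma_j+\gamma(B')$ we get
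\[2\gamma(B)\leq1+a_j+\gamma(B')\leq2-2^{-|B'|}+a(B),\]
which implies (iii).
\end{proof}

This is already enough for the simplest demand function. For $F\equiv0$ the procedure divides the processors that are cheaper than $\lambda_0$ equally among the jobs that are heavier than $\lambda_0$.

\begin{corollary}\label{cor:zero}
For $F\equiv0$, the allocation returned by Procedure $\procClear_F$ is $\frac{m+1}{2m+1}$-safe.
\end{corollary}
\begin{proof}
If $Z>0$, then the first job $j$ of $Q$ has $z_j=Z$, so Lemma~\ref{lem:PQ}(ii) gives $1-Z\geq Z/m$. Thus in every case $\sum_j\gamma_j\leq1+Z\leq\frac{2m+1}{m+1}$, which is~\eqref{eq:clear}.
\end{proof}

\subsection{The Demand Function}\label{sec:demand}

By Lemma~\ref{lem:PQ}(ii), the optimum falls short of twice the payoff for two reasons: large surpluses in $P$, and many jobs in $Q$. We now choose $F$ so as to combine the two. Let
\[\kappa=2\int_1^2\sqrt y\,dy=\frac43\bigl(2\sqrt2-1\bigr).\]
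Fix an integer $\ell\geq1$. For each integer $s\geq1$ let $I_s=(2^{-s},2^{1-s}]$, and let $\sigma(z)=2^{\min\{s,\ell\}}$ for $z\in I_s$. For $z\in[0,1]$ define
\begin{equation}\label{eq:h}
h(z)=\int_0^z\sqrt{\frac{\sigma(y)}{my}}\,dy,\qquad\text{and let}\qquad\eta=h(1)=\frac{2+2(\sqrt2-1)\ell}{\sqrt m}.
\end{equation}
Finally, put $f(0)=0$ and
\begin{equation}\label{eq:f}
f(a)=\max_{0\leq z\leq1}\Bigl(h(z)-\frac{z}{ma}\Bigr)\quad\text{for }0<a\leq1,\qquad\qquad F=\frac{f}{1+\eta}.
\end{equation}

\begin{lemma}\label{lem:f}
The function $F$ is a demand function, and $0\leq f\leq\eta$. There are numbers $b_s\geq0$, $s\geq1$, such that $f(a)\leq2^sa+b_s$ for all $a$ and $s$, and
\begin{equation}\label{eq:L}
\int_0^1h(z)\,dz-\sum_{s\geq1}2^{-s}b_s\geq L,\qquad\text{where }L=\frac{\kappa(1-2^{-\ell})}{\sqrt m}.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_s(z)=h(z)-2\sqrt{2^sz/m}$, and let $b_s=\max_{0\leq z\leq1}g_s(z)\geq g_s(0)=0$. Since $z/(ma)+2^sa\geq2\sqrt{2^sz/m}$, we have $f(a)\leq2^sa+b_s$. Apart from finitely many points,
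\[g_s'(z)=\frac{\sqrt{\sigma(z)}-\sqrt{2^s}}{\sqrt{mz}}.\]
For $s\geq\ell$ this is never positive, so $b_s=0$. For $s\leq\ell$ it is non-negative to the left of $I_s$, zero inside $I_s$, and negative to the right of $I_s$, so $g_s(z)=b_s$ for each $z\in I_s$. As $I_s$ has length $2^{-s}$, we get for $s\leq\ell$
\[\int_{I_s}h(z)\,dz-2^{-s}b_s=\int_{I_s}2\sqrt{2^sz/m}\,dz=\frac{2^{-s}\kappa}{\sqrt m}.\]
Summing over $s\leq\ell$ and using $h\geq0$ gives~\eqref{eq:L}. It is clear from~\eqref{eq:f} that $0\leq f\leq\eta$, that $f$ is non-decreasing, and that $f$ is continuous for $a>0$. Continuity at $0$ follows from $f(a)\leq2^\ell a$.
\end{proof}

\begin{lemma}\label{lem:tuned}
For the function $F$ in~\eqref{eq:f}, the allocation returned by Procedure $\procClear_F$ is $\rho$-safe with $\rho=\bigl(2-\frac{L}{1+2\eta}\bigr)^{-1}$.
\end{lemma}
\begin{proof}
Note that $L<\eta$, so $\rho>0$. Let $V=\sum_j\gamma_j(1+F(a_j))$ and $E=1+\sum_ja_jF(a_j)$. By Lemma~\ref{lem:clear} it suffices to prove $\rho V\leq E$. From $\sum_j\gamma_j\leq1+Z$ we get
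\[(1+\eta)(2E-V)\geq\eta(1-Z)+(1-Z)+\sum_j(2a_j-\gamma_j)f(a_j).\]
We bound the middle term by Lemma~\ref{lem:PQ}(ii). The coefficient $2a_j-\gamma_j$ is at least $\gamma_j$ for $j\in Q$ by Lemma~\ref{lem:PQ}(i), at least $a_j-\gamma_j$ for $j\in P$, and non-negative for the other jobs. Hence $(1+\eta)(2E-V)\geq X+Y$, where
\[X=\eta(1-Z)+\sum_{j\in Q}\Bigl(\frac{z_j}{m}+\gamma_jf(a_j)\Bigr),\qquad Y=\sum_{j\in P}\bigl(a_j-(\gamma_j-a_j)f(a_j)\bigr).\]

Consider $X$ first. For $j\in Q$ we have $0<\gamma_j\leq a_j$ and $0<z_j\leq1$, so by~\eqref{eq:f}
\[\frac{z_j}m+\gamma_jf(a_j)\geq\gamma_j\Bigl(\frac{z_j}{ma_j}+f(a_j)\Bigr)\geq\gamma_jh(z_j).\]
The function $h$ is non-decreasing, $0\leq h\leq\eta$, and the intervals $(z_j-\gamma_j,z_j]$, $j\in Q$, cover $(0,Z]$. Therefore
\[X\geq\eta(1-Z)+\int_0^Zh(z)\,dz\geq\int_0^1h(z)\,dz.\]

Now consider $Y$. List the jobs of $P$ as $j_1,\ldots,j_k$ so that $f(a_{j_1})\geq\cdots\geq f(a_{j_k})\geq0$. By Lemma~\ref{lem:PQ}(iii), each partial sum of the sequence $(\gamma_{j_s}-a_{j_s})_s$ is at most the corresponding partial sum of $(2^{-s})_s$. Summation by parts and Lemma~\ref{lem:f} give
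\[\sum_{s=1}^k(\gamma_{j_s}-a_{j_s})f(a_{j_s})\leq\sum_{s=1}^k2^{-s}f(a_{j_s})\leq\sum_{s=1}^k\bigl(a_{j_s}+2^{-s}b_s\bigr).\]
Thus $Y\geq-\sum_{s\geq1}2^{-s}b_s$.

By~\eqref{eq:L} we conclude that $(1+\eta)(2E-V)\geq L$. Moreover $(1+\eta)E\leq1+2\eta$, since $f\leq\eta$ and $\sum_ja_j\leq1$. Dividing the first inequality by the second, we get $2-V/E\geq L/(1+2\eta)$, as required.
\end{proof}

\subsection{Hard Instances}

We refine the example from the beginning of this section. The jobs come in classes with geometrically decreasing surpluses, and the comparison schedules keep one job of each class for the free processor.

\begin{lemma}\label{lem:hard}
As $m\to\infty$, we have $1/\rho^*(m)\geq2-\kappa/\sqrt m-O(1/m)$.
\end{lemma}
\begin{proof}
Let $c_1=0$ and $c_2=\cdots=c_m=1$. Then $\phi(x)=x$ for $0\leq x\leq1$, and $\phi(1+x)=1+mx$ for $x\geq0$.

We first fix some numbers that depend only on $m$. Let $N=\lceil2(\sqrt2-1)\sqrt m\,\rceil$ and $d=(\sqrt2-1)/N$. Put
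\[y_u=(1+ud)^2\quad(0\leq u\leq N),\qquad\qquad\beta_u=y_u-y_{u-1}\quad(1\leq u\leq N).\]
The points $y_u$ divide $[1,2]$ into intervals of lengths $\beta_u$, so $\sum_u\beta_u=1$. Uniformly in $u$,
\[\beta_u=2d\sqrt{y_u}-d^2=\sqrt{y_u/m}\,\bigl(1+O(m^{-1/2})\bigr).\]
The Riemann sum $\sum_u\beta_u\sqrt{y_u}$ equals $\kappa/2+O(m^{-1/2})$. Consequently
\begin{equation}\label{eq:riemann}
\sum_{u=1}^N\beta_u^2=\frac{\kappa}{2\sqrt m}+O\Bigl(\frac1m\Bigr)\qquad\text{and}\qquad\sum_{u=1}^N\frac{y_u}{m}=\frac{\kappa}{2\sqrt m}+O\Bigl(\frac1m\Bigr).
\end{equation}
Define $\theta$ and $\pi_1,\ldots,\pi_N$ by
\begin{equation}\label{eq:pi}
\pi_u=\frac{(\theta-1)\beta_u+y_u/m}{1-\beta_u},\qquad\qquad\sum_{u=1}^N\pi_u=1.
\end{equation}
By~\eqref{eq:riemann}, the last equation reads
\[(\theta-1)\Bigl(1+\frac{\kappa}{2\sqrt m}+O\Bigl(\frac1m\Bigr)\Bigr)+\frac{\kappa}{2\sqrt m}+O\Bigl(\frac1m\Bigr)=1,\]
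so $\theta=2-\kappa/\sqrt m+O(1/m)$. We take $m$ so large that $\theta>1$ and $y_u/m<\beta_u<1$ for all $u\geq1$. Then all $\pi_u$ are positive.

Now fix $\ell\geq1$. For $s\in\{1,\ldots,\ell\}$ and $u\in\{1,\ldots,N\}$ take a job $(s,u)$ of weight $1+2^{-s}\beta_u$. For each $v\in\{1,\ldots,N\}$ define a vector $\gamma^v$ by
\[\gamma^v_{s,v}=2^{-s},\qquad\qquad\gamma^v_{s,u}=2^{-s}(\beta_u-y_u/m)\quad\text{for }u\neq v.\]
We show that $\gamma^v$ is admissible, and we describe its permutation from the last job to the first. We start with $(1,v),\ldots,(\ell,v)$. The other jobs follow by decreasing $s$, and by increasing $u$ for equal $s$. For the job $(s,v)$ we have
\[U_{s,v}=1-2^{-s}=\phi(1-2^{-s})\leq\phi(w_{s,v}-\gamma^v_{s,v}).\]
For a job $(s,u)$ with $u\neq v$ we have
\[U_{s,u}\leq1+\sum_{s'>s}2^{-s'}+2^{-s}(\beta_1+\cdots+\beta_u)\leq1+2^{-s}y_u=\phi(w_{s,u}-\gamma^v_{s,u}).\]
This verifies~\eqref{eq:admissible}.

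Let $\bar\gamma=\sum_v\pi_v\gamma^v$. By~\eqref{eq:pi},
\[2^s\bar\gamma_{s,u}=\pi_u+(1-\pi_u)\Bigl(\beta_u-\frac{y_u}m\Bigr)\geq\pi_u(1-\beta_u)+\beta_u-\frac{y_u}m=\theta\beta_u.\]
Hence $\bar\gamma_j\geq\theta(w_j-1)$ for each job $j$, and $\sum_j\bar\gamma_j\geq\theta(1-2^{-\ell})$. Since $\phi(1)=1$, condition~\eqref{eq:adversary} holds with $\lambda=1$ and $\rho=1/(\theta(1-2^{-\ell}))$. We apply Lemma~\ref{lem:adversary} and let $\ell\to\infty$ to obtain $\rho^*(m)\leq1/\theta$.
\end{proof}

It remains to put the bounds together.

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Lemma~\ref{lem:safe} and Corollary~\ref{cor:zero} give $\rho^*(m)\geq\frac{m+1}{2m+1}$. For $m\geq2$ use Lemma~\ref{lem:tuned} with $\ell=\lceil\log_2m\rceil$. By~\eqref{eq:h} and~\eqref{eq:L} we have $\eta=O((\log m)/\sqrt m)$ and $L=\kappa/\sqrt m-O(m^{-3/2})$. Lemmas~\ref{lem:safe} and~\ref{lem:hard} now give
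\[2-\frac{\kappa}{\sqrt m}-O\Bigl(\frac1m\Bigr)\leq\frac1{\rho^*(m)}\leq2-\frac{\kappa}{\sqrt m}+O\Bigl(\frac{\log m}{m}\Bigr).\]
We take reciprocals and note that $\kappa/4=(2\sqrt2-1)/3$.
\end{proof}

\section{Conclusions and Open Problems}

A deterministic scheduler that does not know the processing times loses in the worst case exactly the fraction $m/(4m+2)$ of the optimal total weighted overlap when the costs are equal. With arbitrary costs it loses the fraction $\frac12-\Theta(m^{-1/2})$. In both cases our algorithms use no history beyond the set of unfinished jobs.

Our main open problem concerns randomization. The adversary of Lemma~\ref{lem:adversary} needs to predict the algorithm, so our upper bounds do not apply to randomized algorithms on instances fixed in advance. Can such an algorithm guarantee, for arbitrary costs and all $m$, a constant fraction larger than $1/2$? The exact value of $\rho^*(m)$ is also open for each $m\geq2$. Finally, our proofs use the facts that all jobs are present at time zero and that a job may occupy any number of shared processors. We do not know the best ratios for jobs that arrive over time, or for the model of~\cite{DK16} in which each job is confined to one shared processor.

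\end{document}
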